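# The Memory Cost of Reversing a Finite ε-Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellison, Mahoney, James, Crutchfield, and Reichardt found a process with two causal states in forward time and infinitely many in reverse time. We ask how much memory exact retrodiction can require when the forward ε-machine has $n$ states and $k$ symbols. We prove that the reverse ε-machine is always countable and that its statistical complexity $C_\mu^-$ is always finite. We then determine the worst case among machines that synchronize in mean time at most $\tau$. As $\tau\to\infty$ with $n\ge5$ and $k\ge2$ fixed, the supremum of $C_\mu^-/\log\tau$ lies asymptotically between $(1-10/n)\kappa$ and $\kappa$, where $\kappa=\frac12n^2[k-1+\min(k-1,n)]$. Large costs do not require rare transitions: there are binary machines, with all transition probabilities in $[1/3,2/3]$, for which $C_\mu^+\le\log n$ and $C_\mu^-=\Omega(n^3)$. Finally, a simple queue shows that countability and finiteness both fail for countable forward machines.

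**A predictor with $n$ states stores at most $\log n$ bits. If only the allowed sequences matter, reading the same data backward takes at most $n$ bits. Reproducing their probabilities can take far more. A retrodictor must weigh each state the system might have occupied, and each weight records how often a hypothetical path used each transition. We show that these counts are all it needs to store, and that it can be forced to store nearly all of them.**

## I. Introduction

The forward and reverse ε-machines of a stationary process are its minimal predictor and retrodictor. Their state entropies, $C_\mu^+$ and $C_\mu^-$, can differ [1, 2]. Ellison et al. [3] showed that even finiteness depends on direction. Their example of *explosive irreversibility* has two forward states and countably many reverse states. The price in entropy is modest, though: $C_\mu^+\approx0.97$ and $C_\mu^-\approx1.59$ bits.

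Thompson et al. [4] later made the gap unbounded, using processes over growing alphabets whose complexities grow logarithmically in adjustable parameters. Recent calculations with the bidirectional machine assume that both ε-machines are finite [5]. To our knowledge, no worst-case bound on $C_\mu^-$ in terms of the forward machine has been given.

How far, then, can the explosion go? Can a finite machine reverse into a continuum of states, or into infinite entropy? If not, how does the cost grow with the machine's size?

Section II expresses the reverse causal state through paths in the forward machine. Section III rules out a continuum and bounds $C_\mu^-$. For exactly synchronizing machines, countability alone follows from an observation going back to Blackwell [6], but we assume no synchronizing word. Section IV gives three examples. The first attains the bound's leading coefficient, up to a factor $1-10/n$, in the limit of slow synchronization. The second has cubic cost with bounded probabilities. The third shows that the forward machine's finiteness is essential. Two technical lemmas are proved in the appendices.

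## II. Prediction and Retrodiction

### A. Definitions

A *finite ε-machine* has a set $Q$ of $n\ge2$ states, an alphabet of $k\ge2$ symbols, and emission probabilities $p(x|q)$. If $p(x|q)>0$, then $(q,x)$ is an *edge* and leads to a unique state $qx$. The graph is strongly connected, and the output distributions $\mathbb P_q$ from different starting states are different.

We run the machine in its stationary distribution $\pi$, with states $S_t$ and outputs $X_t$, and write $X_{i:j}=X_i\cdots X_{j-1}$. Travers and Crutchfield [7] proved that such a machine is the forward ε-machine of the process it generates. In particular, $S_0$ is almost surely a function of the past $X_{:0}$. Logarithms are in base 2. Null sets are ignored, so the elusive states of Ref. [3] are not counted.

At time 0, place a *token* on each state and name it after that state. All tokens follow the emitted symbols. Thus token $q$ sits at $qX_{0:t}$, unless it has met a missing edge and *died*. Token $S_0$ is the *true token*. Two tokens *merge* when they reach the same state.

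A token is *pending* if it is alive, has not merged with the true token, and would do so on some further word. A token that is not pending never becomes pending later. Let $T$ be the first time at which none is pending, and call $\mathbb ET$ the *settling time*. Let $K$ be the set of tokens at $S_T$ at time $T$. These are exactly the tokens that ever merge with the true token, itself included.

A machine is *exact* if some word of positive probability brings all surviving tokens to one state [8]. The mean time until this happens is its *synchronization time* [9], which is at least the settling time.

The settling time is always finite. Let $p$ be the least positive transition probability. A shortest word merging two tokens repeats no unordered pair of states, so it has length at most $\binom n2$. The true token emits it with probability at least $p^{\binom n2}$. Summing the waiting times over tokens gives
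$$\mathbb ET\le n^3p^{-n^2/2}.\tag{1}$$

### B. Reverse Causal States

Let $\eta(q)=\mathbb P(S_0=q\mid X_{0:})$. Since $S_0$ shields the past from the future,
$$\mathbb P(X_{:0}\in\cdot\mid X_{0:})=\sum_q\eta(q)\,\mathbb P(X_{:0}\in\cdot\mid S_0=q).$$
The measures on the right are mutually singular, because the past determines $S_0$. Two futures therefore give the same retrodiction exactly when they give the same $\eta$. As in the mixed-state construction of Ref. [2], we identify the reverse causal state with $\eta$, so that $C_\mu^-=H[\eta]$.

**Lemma 1.** *Almost surely, $\eta(q)=0$ for $q\notin K$, and $\eta(q)\propto\pi_q\mathbb P_q(X_{0:T})$ for $q\in K$.*

The proof is in App. A. It rests on the mechanism behind asymptotic synchronization [8]: a path that never joins the true one loses all its relative likelihood.

Let $N_q(e)$ count the uses of edge $e$ by token $q$ before time $T$, and put $\Delta_q=N_q-N_{S_0}$. For $q\in K$, Lemma 1 gives
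$$\frac{\eta(q)}{\eta(S_0)}=\frac{\pi_q}{\pi_{S_0}}\prod_{e=(v,x)}p(x|v)^{\Delta_q(e)}.\tag{2}$$

## III. Limits on Explosive Irreversibility

**Theorem 1.** *Suppose the forward ε-machine has $n$ states, $k$ symbols, and settling time at most $\tau$. Then the reverse ε-machine is countable, and*
$$C_\mu^-\le(k-1)(n-1)^2\log(6\tau+3)+2n.\tag{3}$$
*For $\tau\ge1$, also*
$$C_\mu^-\le\tfrac12\big[n^3+(k-1)(n-1)^2\big]\log\tau+O_{n,k}(1).\tag{4}$$

**Proof.** By Eq. (2), $\eta$ is a function of $S_0$, $K$, and the integer vectors $\Delta_q$ with $q\in K\setminus\{S_0\}$. Hence it takes countably many values.

Tokens $q$ and $S_0$ read the same word and finish at the same state. So $\Delta_q$ has net outflow $1$ at $q$, $-1$ at $S_0$, and $0$ elsewhere. Its entries also sum to zero over the edges of each symbol.

We count the free coordinates. If the graph has $|E|$ edges, the flow conditions leave $|E|-n+1$ dimensions. Suppose $j$ symbols are allowed at every state. Each of them labels a directed cycle, so the symbol conditions remove at least $j$ more dimensions. Since $|E|\le k(n-1)+j$, at most $(k-1)(n-1)$ remain. Thus, given $q$ and $S_0$, a fixed set of at most $(k-1)(n-1)$ coordinates determines $\Delta_q$.

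Any integer-valued variable $Y$ satisfies
$$H[Y]\le\log(6\,\mathbb E|Y|+3).\tag{5}$$
To see this, list the integers as $0,1,-1,2,\dots$ and use the maximum-entropy property of the geometric distribution. There are at most $(k-1)(n-1)^2$ free coordinates in all, each at most $T$ in absolute value. We set them to zero for $q\notin K$. Since $H[S_0,K]\le2n$, Eq. (3) follows.

For Eq. (4), let $V_q(u,v)$ count the times $t<T$ at which the true token is at $u$ and token $q$ is at $v$. For an edge $(v,x)$,
$$N_q(v,x)-\sum_uV_q(u,v)\,p(x|u)=\sum_{t<T}\mathbf 1[qX_{0:t}=v]\big(\mathbf 1[X_t=x]-p(x|S_t)\big).$$
The right side is a stopped martingale with increments bounded by 1, so its second moment is at most $\tau$.

Record the $n^3$ integers $\lfloor V_q(u,v)/\sqrt\tau\rfloor$. By Eq. (5), each costs $\frac12\log\tau+O(1)$ bits. Given these, $S_0$, and $K$, each free coordinate differs from a known integer by $O_n(\sqrt\tau)$ in mean absolute value. Each therefore costs a further $\frac12\log\tau+O_n(1)$ bits. ∎

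With Eq. (1), the theorem shows that $C_\mu^-$ is finite for every finite ε-machine. The bidirectional machine of Ref. [3] is then also countable, with finite state entropy. Conversely, a process with infinite statistical complexity in one direction never has a finite ε-machine in the other.

## IV. Examples

### A. A Common Graph

The two finite examples use one family of graphs. Fix $3\le m<n$ and let
$$Q=\{0,\dots,n-1\},\qquad I=\{0,\dots,m-1\},\qquad J=\{2,\dots,m-1\}.$$
Let $g$ be the transposition $(0\;1)$ of $I$, and let $R$ be the rotation $y\mapsto y+1\bmod m$. Two distinguished symbols $a,b$, and all other symbols $x$, act by
$$qa=\min(q+1,n-1),\qquad qb=g(q\bmod m),\qquad qx=q\bmod m.$$
The graph is strongly connected, no token dies, and $a^{n-1}$ merges all tokens. So $K=Q$, and the settling and synchronization times agree.

Call the transition probabilities *generic* if their logarithms are linearly independent over $\mathbb Q$. Almost every choice is generic, since each integer relation among the logarithms is a nontrivial analytic condition. A generic choice makes the states distinct and so defines an exact ε-machine. By Eq. (2), **$\eta$ then determines every difference $N_q-N_{q'}$.**

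Write the future as $u_0\,a\,u_1\,a\,u_2\cdots$, where the words $u_t$ contain no $a$. We call these words *rounds*. Let $\beta_t$ be the number of $b$s in $u_t$. A nonempty round sends each state $q$ to $g^{\beta_t}(q\bmod m)$. Composing from left to right, define permutations of $I$ by
$$\sigma_0=g^{\beta_0},\qquad \sigma_t=\sigma_{t-1}Rg^{\beta_t}.$$
Until more than $n-m$ consecutive $a$s occur, token $q\in I$ ends each nonempty round $t$ at $\sigma_t(q)$. In particular, these $m$ tokens stay distinct.

The *outline* of a realization consists of $S_0$ and, for each round, whether it is empty and the parity of $\beta_t$. It determines every token's position at the start and end of every round. The probability of a sequence of rounds factors once their starting states are known. Hence the rounds are conditionally independent given the outline, and they remain so when we reveal more about individual rounds.

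### B. Irreversibility Driven by Rare Transitions

Let $F_{n,k}(\tau)$ be the supremum of $C_\mu^-$ over ε-machines with $n$ states, $k$ symbols, and settling time at most $\tau$.

**Theorem 2.** *For fixed $n\ge5$ and $k\ge2$,*
$$\limsup_{\tau\to\infty}\frac{F_{n,k}(\tau)}{\log\tau}\le\tfrac12n^2\big[k-1+\min(k-1,n)\big],$$
$$\liminf_{\tau\to\infty}\frac{F_{n,k}(\tau)}{\log\tau}\ge\tfrac12(n-3)(n-4)\big[k-1+\min(k-1,n-3)\big].$$
*Both bounds also hold for the supremum over exact machines with synchronization time at most $\tau$.*

The ratio of the two constants is at least $(1-3/n)^2(1-4/n)\ge1-10/n$, uniformly in $k$. Up to this factor, each added symbol costs $n^2\log\tau$ bits until the alphabet is as large as the state set, and half as much afterward.

**Proof.** The upper bound is Eq. (3) when $k-1\le n$, and Eq. (4) otherwise. For the lower bound, take $m=n-1$. Constants below depend only on $n$ and $k$.

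*The probabilities.* Let $j=\min(k-1,m-2)$. Partition the symbols other than $a$ into nonempty classes $Y_2,\dots,Y_{j+1}$, with $Y_2=\{b\}$. Put $Y_y=\{b\}$ for every other $y\in I$. State $y$ *prefers* the symbols in $Y_y$.

Let $\alpha\to0$ and $\delta=1/\log(1/\alpha)$. Choose generic probabilities such that:

- at each $y\in I$, preferred symbols have probability above $1/(2k)$;
- at each $y\in I$, all other symbols have probability in $(\alpha,2\alpha)$;
- at the remaining state $m$, $p(a|m)\in(\delta,2\delta)$.

Call a round $t\ge1$ *clean* if the true token starts it at some $y\in\{2,\dots,j+1\}$ and it is a nonempty word over $Y_y$ with an even number of $b$s. For small $\alpha$ there is a constant $c>0$ such that, given everything before a round $t\ge1$:

1. It is empty with probability at most $2\delta$.
2. It is nonempty, with either prescribed parity of $\beta_t$, with probability at least $c$.
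3. If it starts in $\{2,\dots,j+1\}$, it is clean with probability at least $c$.

The first claim is immediate. For the others, from a state of $I$, emitting $L$ preferred symbols and then a specified unpreferred one has probability at least $\alpha(1-2k\alpha)^L$. The sum over positive $L$ of either parity is bounded below. If $b$ is not preferred, two such stretches joined by one $b$ give odd parity. From state $m$, any symbol other than $a$ leads to $0$ or $1$, and both prefer $b$.

*Synchronization.* Every permutation of $I$ is a product of at most $B$ factors $R$ and $Rg$, for some constant $B$. So, from any situation, $B+1$ rounds bring the true token to $m-1$ and a given unmerged token to $m-2$ with probability at least $c^{B+1}$. The closing $a$ moves them to $m$ and $m-1$. A second $a$, which has probability above $\delta$, merges them.

All tokens thus merge within $O(1/\delta)$ rounds on average. Each round, with its closing $a$, has conditional mean length at most $1/\alpha$. The synchronization time is therefore
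$$O\big(\alpha^{-1}\log(1/\alpha)\big).\tag{6}$$

*Selecting rounds.* We have $S_0\in I$ except with probability at most $2\delta$, and we assume this from now on. Fix $y\in\{2,\dots,j+1\}$. To each permutation $\sigma$ with $\sigma(S_0)=y$, assign the matrix
$$P_\sigma(q,v)=\mathbf 1[\sigma(q)=v],\qquad q\in I\setminus\{S_0\},\quad v\in J\setminus\{y\}.$$
Exchanging a token $q$ at $v$ with a token $q'$ at $0$ changes this matrix by $(e_{q'}-e_q)\otimes e_v$. These changes span $(m-2)(m-3)$ dimensions. So we can choose a set $\Sigma_y$ of $(m-2)(m-3)$ permutations with linearly independent matrices.

With probability $1-o(1)$, none of the rounds $1\le t\le\delta^{-1/2}$ is empty. While this holds, each stretch of $B+1$ rounds has conditional probability at least $c^{B+1}$ of containing a clean round with $\sigma_t$ equal to any given $\sigma\in\Sigma_y$. Hence, with probability $1-o(1)$, every member of every $\Sigma_y$ occurs in a clean round before the first empty round $t\ge1$. On this event, *select* the first such round for each member.

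*Recovering the counts.* Condition on the outline, on which rounds are clean, and on the words of all unselected rounds. The selected rounds are still independent. Let $\nu_{\sigma,x}$ count the symbol $x$ in the round selected for $\sigma$.

The classes $Y_2,\dots,Y_{j+1}$ are disjoint, and a token in $J$ stays put during a round. So, for $x\in Y_y$, $q\in I\setminus\{S_0\}$, and $v\in J\setminus\{y\}$,
$$\Delta_q(v,x)=\text{a known integer}+\sum_{\sigma\in\Sigma_y}\nu_{\sigma,x}P_\sigma(q,v).$$
By linear independence, $\eta$ determines every $\nu_{\sigma,x}$.

The length $L$ of a selected round is geometric, on the positive integers or the positive even integers, and each value has probability $O(\alpha)$. Thus $H[L]$ and $\mathbb E\log L$ are both at least $\log(1/\alpha)-O(1)$. Given $L$, the symbol counts are multinomial, with $|Y_y|$ cells of probability above $1/(2k)$. By Stirling's formula, their entropy is at least $\frac12(|Y_y|-1)\log L-O(1)$.

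Each selected round therefore contributes at least $\frac12(|Y_y|+1)\log(1/\alpha)-O(1)$ bits. Summing over them,
$$C_\mu^-\ge(1-o(1))\,(m-2)(m-3)\,\frac{k-1+j}{2}\,\log(1/\alpha).$$
By Eq. (6), we can keep the synchronization time below $\tau$ with $\log(1/\alpha)=(1-o(1))\log\tau$. ∎

### C. Irreversibility with Bounded Probabilities

Slow synchronization can also come from the graph alone, as it does for automata driven by random inputs [10]. Here, merging the tokens of $I$ will require a long run of $a$s.

**Theorem 3.** *Let $n\ge300$, $m=\lfloor n/100\rfloor$, and $k=2$. For almost every choice of probabilities $p(a|q)\in[1/3,2/3]$, the graph of Sec. IV A defines an exact ε-machine with synchronization time at most $n3^n$ and*
$$C_\mu^+\le\log n,\qquad C_\mu^-\ge\tfrac52\,m(m-1)(m-2).$$

By Eq. (3), this cubic growth is optimal among binary machines with synchronization time $2^{O(n)}$. We have not tried to optimize the constants.

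Rounds are now short on average, so the entropy must accumulate over many of them. We use the following inequality, proved in App. B. It is of Halász type [11], and its Fourier–Hölder proof follows the approach of Ref. [12].

**Lemma 2.** *Let $\xi_s$ be finitely many independent integer-valued variables, each taking both $0$ and $1$ with probability at least $\gamma$. Suppose the vectors $z_s\in\mathbb Z^r$ contain $D$ disjoint bases of $\mathbb Q^r$. Then*
$$H\Big[\sum_s\xi_sz_s\Big]\ge\frac r2\log(2\gamma D).$$

**Proof of Theorem 3.** Take generic probabilities. The word $a^{n-1}$ has probability at least $3^{-(n-1)}$ from every state, which bounds the synchronization time. Put $r=(m-1)(m-2)$ and define $z(\sigma)\in\mathbb Z^r$ by
$$z(\sigma)(q,v)=\mathbf 1[\sigma(q)=v]-\mathbf 1[\sigma(0)=v],\qquad q\in I\setminus\{0\},\quad v\in J.$$

*Escaping a subspace.* Suppose $\sigma'$ places token $q$ at $v$ and token $0$ at $0$, and $\sigma''$ exchanges these two. Then
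$$z(\sigma')-z(\sigma'')=(e_q+\mathbf 1)\otimes e_v,$$
where $\mathbf 1$ is the all-ones vector. As $q$ and $v$ vary, these differences form a basis of $\mathbb Q^r$. Starting from any $\sigma$, both $\sigma'$ and $\sigma''$ can be obtained by moving at most four tokens. So, for any proper subspace $U$, some permutation differing from $\sigma$ on at most four tokens has its vector outside $U$.

At most $9m$ rounds suffice to reach that permutation. The round $bb$ applies $R$. The round $b$ applies $Rg$, which fixes position $0$ and rotates the other positions. A power of $R$ followed by a power of $Rg$ can therefore reinsert any token anywhere in the cyclic order of the others, using at most $2m$ rounds. Four reinsertions give the desired cyclic order. Between $1$ and $m$ further rotations align it.

Each of these rounds, with its closing $a$, has conditional probability at least $1/27$. So, given the past, a stretch of $9m$ rounds contains a nonempty round with $z(\sigma_t)\notin U$ with probability at least $3^{-27m}$.

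*Collecting bases.* Scan the nonempty rounds $t\ge1$. Add $z(\sigma_t)$ to a partial basis whenever it enlarges the span, and start again whenever the basis is complete. Let $D=6\cdot2^{10m}$. Collecting $D$ bases takes at most $9mrD\,3^{27m}$ rounds on average. By Markov's inequality, with probability at least $3/4$ it is done within
$$M=36m^3D\,3^{27m}$$
rounds. The chance that a run of more than $n-m\ge99m$ symbols $a$ begins at one of the first $M$ $a$s is at most
$$M(2/3)^{99m}=216m^3\big(2^{109}/3^{72}\big)^m\le216m^32^{-5m}<1/4,$$
since $m\ge3$. So, with probability at least $1/2$, we collect $D$ disjoint bases while the tokens of $I$ still follow $\sigma_t$. This event and the collected rounds depend only on the outline.

*The entropy.* Condition on such an outline and on the words of all uncollected rounds. A collected round is $b^{e_t+2\xi_t}$, with $e_t\in\{1,2\}$ known. The $\xi_t$ are independent, with
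$$\mathbb P(\xi_t=i)=(1-\theta_t)\theta_t^i,\qquad i\ge0.$$
Here $\theta_t\in[1/9,4/9]$ is the probability of $bb$ from the true token's position at the end of the round. Thus $0$ and $1$ both have probability above $\gamma=1/12$.

The coordinates $(N_q-N_0)(v,b)$, for $q\in I\setminus\{0\}$ and $v\in J$, form a known vector plus $2\sum_t\xi_tz(\sigma_t)$. Since $\eta$ determines them, Lemma 2 gives
$$C_\mu^-\ge\frac12\cdot\frac r2\log(2\gamma D)=\frac52\,mr.\qquad∎$$

### D. Continuous Irreversibility

Can "finite" in Theorem 1 be relaxed to "countable with finite entropy"? A queue shows that it cannot.

**Proposition 1.** *There is a binary process whose forward ε-machine is countable, with $C_\mu^+<2.2$ bits, and whose reverse causal-state distribution has no atoms. In particular, $C_\mu^-=\infty$.*

**Proof.** Take states $q\ge0$, with $qa=q+1$ and $qb=\max(q-1,0)$. Let $p(a|0)=1/2$, and $p(a|q)=1/3$ for $q\ge1$. Then $\pi_0=2/5$ and $\pi_q=\frac35\,2^{-q}$ for $q\ge1$. The entropy of $\pi$ is about $2.171$ bits.

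The word $b^qa$ distinguishes state $q$ from every larger state. Since the chain has visited $0$ arbitrarily far in the past, $S_0$ is the maximum excess of $a$s over $b$s among finite suffixes of the past, including the empty one. So these are the forward causal states, and the reverse causal state is again $\eta$.

Let $q\ge S_0$. Tokens $q$ and $q+1$ assign different probabilities to a symbol only while they sit at $0$ and $1$. There, each $a$ multiplies their likelihood ratio by $2/3$. The first $b$ multiplies it by $4/3$ and merges them. Hence
$$\frac{\eta(q+1)}{\eta(q)}=\frac{\pi_{q+1}}{\pi_q}\cdot\frac43\cdot\Big(\frac23\Big)^{G_q}.$$
Here $G_q$ counts the $a$s that the true token emits from state $0$ after exactly $q-S_0$ emissions of $b$ from state $0$.

Given $S_0$, the $G_q$ are independent, with $\mathbb P(G_q=i)=2^{-i-1}$. A value of $\eta$ fixes this entire infinite sequence, so it has probability zero. ∎

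## V. Conclusion

The example of Ref. [3] already has the largest cardinality of reverse causal states that a finite ε-machine permits. Its memory cost, however, is far from the worst. For large $n$ and a fixed alphabet, the worst case in the limit of slow synchronization is about $(k-1)n^2\log\tau$ bits. With binary outputs and bounded probabilities, it is at least cubic in $n$, and so exponential in the forward memory.

These costs concern exact retrodiction, which is what $C_\mu^-$ measures. Many of the reverse states we count are statistically very close. Specifying each coordinate of $\eta$ to a fixed accuracy takes only $O(n)$ bits.

One gap remains. For binary machines whose positive transition probabilities are at least $1/3$, with no restriction on settling time, Theorem 3 and Eqs. (1) and (3) place the worst case between $\Omega(n^3)$ and $O(n^4)$. We have not determined the exponent. By Theorem 1, exceeding cubic order would require settling times that are superexponential in $n$.

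## Appendix A: Paths That Never Merge

**Proof of Lemma 1.** Condition on $S_0=s$ and fix a token $q$. The ratio
$$Z_t=\mathbb P_q(X_{0:t})/\mathbb P_s(X_{0:t})$$
is a nonnegative supermartingale, so it has a finite limit almost surely. If $q\in K$, it is constant from time $T$ on. If $q$ dies, it is eventually zero.

It remains to treat a token that neither dies nor merges. For each ordered pair of distinct states $u,v$, choose a word $w_{uv}$ with $\mathbb P_u(w_{uv})>\mathbb P_v(w_{uv})$. One exists because the two distributions differ on words of some length, and both sum to 1 there. There are finitely many pairs. So there are $L$, $c>0$, and $\theta<1$ such that every pair satisfies
$$|w_{uv}|\le L,\qquad \mathbb P_u(w_{uv})\ge c,\qquad \mathbb P_v(w_{uv})\le\theta\,\mathbb P_u(w_{uv}).$$

At each multiple of $L$, if the true token is at $u$ and token $q$ is at $v\ne u$, the next symbols spell $w_{uv}$ with conditional probability at least $c$. This multiplies $Z_t$ by at most $\theta$. By the conditional Borel–Cantelli lemma, it happens infinitely often, almost surely on the event that $q$ neither dies nor merges. The limit of $Z_t$ is then zero.

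Finally, martingale convergence gives
$$\eta(q)=\lim_{t\to\infty}\frac{\pi_q\mathbb P_q(X_{0:t})}{\sum_{q'}\pi_{q'}\mathbb P_{q'}(X_{0:t})}.$$
Dividing numerator and denominator by $\mathbb P_s(X_{0:t})$ proves the claim. ∎

## Appendix B: Entropy of Lattice Sums

**Proof of Lemma 2.** Let $\phi_s(t)=\mathbb Ee^{2\pi it\xi_s}$. For $|t|\le1/2$,
$$|\phi_s(t)|\le1-2\gamma(1-\cos\pi t)\le e^{-8\gamma t^2}.$$
Therefore,
$$\int_{-1/2}^{1/2}|\phi_s(t)|^D\,dt\le\sqrt{\frac{\pi}{8\gamma D}}\le(2\gamma D)^{-1/2}.$$

Let $\mathcal B_1,\dots,\mathcal B_D$ index the disjoint bases. Use Fourier inversion on the torus $\mathbb T^r$, bound the unused factors by 1, and apply Hölder's inequality. For every $w\in\mathbb Z^r$,
$$\mathbb P\Big(\sum_s\xi_sz_s=w\Big)\le\prod_{i=1}^D\bigg(\int_{\mathbb T^r}\prod_{s\in\mathcal B_i}|\phi_s(\theta\cdot z_s)|^D\,d\theta\bigg)^{1/D}.$$
For each basis, $\theta\mapsto(\theta\cdot z_s)_{s\in\mathcal B_i}$ is a surjective endomorphism of the torus, so it preserves Haar measure. Each integral thus factors and is at most $(2\gamma D)^{-r/2}$. Every atom of the sum obeys the same bound, which gives the entropy bound. ∎
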